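# THE COMPUTATIONAL COST OF SMOOTH EXCESS MASS AND MINIMUM VOLUME SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ observations from an arbitrary bounded density on the unit cube of $\mathbf R^d$, we seek a set that competes, in excess mass or in volume at a given probability content, with the best set inside and outside of which a ball of radius $r$ rolls. The estimate must satisfy the rolling condition with a fixed smaller radius. With unlimited computing time the regret decreases like a power of $n$. For $d\ge3$, nondegenerate levels and contents, and under the randomized gap exponential time hypothesis, we show that the best worst-case rate in polynomial time is exactly $(\log n)^{-3/(d-2)}$. A nearly linear time algorithm attains this rate unconditionally. The lower bound also covers estimates that are convex, $r$-convex or unions of balls of a fixed radius, as well as numerical estimates of the excess mass and the minimum volume. In the plane the same algorithm attains the rate $n^{-1/2}$ in polynomial time, up to a logarithmic factor for minimum volume sets.

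## 1. Introduction

Many set estimators are defined by an optimization over a class of shapes, and their theory takes for granted that the optimum can be found. There are two standard examples.

The *excess mass* of a distribution $F$ over a class $\mathscr S$ at level $\lambda$ is
$$E_{\mathscr S}(\lambda)=\sup_{S\in\mathscr S}H(S),\qquad H(S)=F(S)-\lambda\operatorname{Leb}(S);$$
see Hartigan (1987), Müller and Sawitzki (1991) and Polonik (1995). If the level set of the density belongs to $\mathscr S$, it is a maximizer. Otherwise a maximizer, Polonik's generalized $\lambda$-cluster, is the best summary of the prescribed shape.

The *minimum volume* at content $\gamma$ is
$$V_{\mathscr S}(\gamma)=\inf\{\operatorname{Leb}(S):S\in\mathscr S,\ F(S)\ge\gamma\};$$
see Einmahl and Mason (1992) and Polonik (1997). The minimizers serve as tolerance and credible regions. For convex or smooth sets, the empirical versions of both problems have errors that decrease like a power of $n$, for every bounded density with bounded support.

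Walther (1997) identified the optimization as the weak point of these methods. Algorithms were then known for planar convex sets [Hartigan (1987)] and for ellipsoids [Nolan (1991)]. He proposed the class $\mathscr G(r)$ of sets inside and outside of which a ball of radius $r$ rolls, and estimated its members by unions of balls. For a smooth density with nonvanishing gradient his estimator takes quadratic time. For a density with a jump, the version with a guarantee searches exponentially many subsets of the data. Both guarantees require the level set to have the postulated shape, as do those of Rodríguez-Casal and Saavedra-Nieves (2019) and Bolón, Crujeiras and Rodríguez-Casal (2024). This leaves open whether any fast method can do what the excess mass approach does: return a smooth set that is nearly as good as the best smooth set, whatever the density.

We answer this question for estimates in $\mathscr G(\varrho)$, where $\varrho<r$ is fixed. In the plane a polynomial time method achieves essentially the parametric rate. For $d\ge3$, under a standard hypothesis of complexity theory and a nondegeneracy condition on $\lambda$ and $\gamma$, the optimal rate in polynomial time is
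$$(\log n)^{-3/(d-2)}.$$
Thus, already in $\mathbf R^3$, an efficient procedure needs exponentially more observations than an unrestricted one. The obstruction does not depend on the way sets are represented, since it also applies to the numbers $E_{\mathscr S}(\lambda)$ and $V_{\mathscr S}(\gamma)$.

Section 2 states the two geometric results behind the rate. Section 3 derives the statistical bounds. Section 4 discusses related work and consequences, and Section 5 contains the proofs.

## 2. The geometry of the optimization problem

Write $B$ for the closed unit ball, $\oplus$ for Minkowski addition, and
$$I=[0,1]^d,\qquad I'=[-1,2]^d,\qquad Q_0=[-2,3]^d.$$
Let $\mathscr F$ be the class of densities on $I$ that are bounded by $M$. The parameters $M,\lambda,\gamma$ and $0<\varrho\le r<1/4$ are fixed and rational. Constants $c,C$ may depend on them and on $d$. Put $v_r=\operatorname{Leb}(2rB)$.

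A compact set $S$, possibly empty, belongs to $\mathscr G(r)$ if each boundary point is the point of contact of two open balls of radius $r$, one in $S$ and one in $S^c$. Equivalent descriptions are given in Theorem 1 of Walther (1997). We also use the following classes:

- $\mathscr G_0(r)$ consists of the members of $\mathscr G(r)$ contained in $I'$.
- $\mathscr K(r)$ consists of the convex members of $\mathscr G(r)$ contained in $I$.
- $\mathscr C(\varrho)$ consists of the $\varrho$-convex sets, that is, the complements of unions of open balls of radius $\varrho$.
- $\mathscr U(\varrho)$ consists of the unions of closed balls of radius $\varrho$.

Then $\mathscr K(r)\subset\mathscr G_0(r)\subset\mathscr G(\varrho)\subset\mathscr C(\varrho)\cap\mathscr U(\varrho)$. All closed convex sets lie in $\mathscr C(\varrho)$, and the granulometric estimators with radius $\varrho$ lie in $\mathscr U(\varrho)$.

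The first theorem expresses the independence number $\alpha(G)$ of a graph as an excess mass. The value is the same for the smallest and the largest of our classes.

**THEOREM 1.** *Let $d\ge3$ and $1<\lambda<\min(M,1/v_r)$, and let $\mathscr S$ be $\mathscr C(\varrho)$ or $\mathscr U(\varrho)$. Fix $\Delta$, and let $G$ be a graph with degrees at most $\Delta$ and a sufficiently large number $N$ of vertices. One can construct in polynomial time a density $f_G\in\mathscr F$ and numbers $a_G$ and $b_N\ge c_\Delta N^{-1-3/(d-2)}$ such that, under $f_G$,*
$$\max_{S\in\mathscr K(r)}H(S)=\sup_{S\in\mathscr S}H(S)=\sup_{S\in\mathscr S}H(S\cap I)=a_G+b_N\,\alpha(G).\tag{1}$$
*The maximum is attained by a set with $F(S)=\lambda v_r$.*

The density rewards a boundary for following one of a few prescribed sheets. Where two sheets cross, a curvature bound prevents the boundary from following the upper sheet on both sides. Such a crossing represents an edge of the graph.

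The second theorem is an approximation algorithm. For an integer $k$, let $J$ be the least integer with $4^{-J}\le k^{-3}$. Divide $Q_0$ into cubes of side $4^{-J}$, called *pixels*, and let $S^\square$ be the union of the pixels whose centers lie in $S$.

**THEOREM 2.** *Let $d\ge2$ and $\varrho<r$. There is an algorithm that, given a large $k$ and the masses of the pixels under a measure $\mu$, takes*
$$\exp\{C(k^{d-2}+\log k)\}$$
*arithmetic operations and returns a list of subsets of $Q_0$ in $\mathscr G(\varrho)$ with the following property. For every $S\in\mathscr G_0(r)$ there are a set $\tilde S\in\mathscr G(\varrho)$ in $Q_0$ and a set $S'$ in the list such that*
$$\operatorname{Leb}(S\triangle\tilde S)\le Ck^{-3},\qquad \operatorname{Leb}(S'^\square)=\operatorname{Leb}(\tilde S^\square),\qquad \mu(S'^\square)\ge\mu(\tilde S^\square).$$

The exponents have a simple source. A hyperplane typically meets $\partial S$ in about $k^{d-2}$ cubes of side $1/k$, and a bounded number of bits per cube describes the boundary there to within $k^{-2}$. The two sides of the hyperplane can then be optimized separately. The error $k^{-2}$ is incurred only on a strip of width $1/k$.

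## 3. Estimation in polynomial time

Let $X_1,\dots,X_n$ be independent with density $f\in\mathscr F$, and let $F_n$ be their empirical measure. We judge a set by the regrets
$$R_1(S)=\big(E_{\mathscr G_0(r)}(\lambda)-H(S)\big)_+,$$
$$R_2(S)=\big(\gamma-F(S)\big)_++\big(\operatorname{Leb}(S)-V_{\mathscr G_0(r)}(\gamma)\big)_+.$$
Exact empirical optimization makes both expected regrets $O(n^{-2/(d+3)})$ uniformly over $\mathscr F$, if the content constraint is relaxed by an amount of that order; see (13) below. Proposition 1 of Walther (1997) gives faster almost sure rates.

An estimator reads the binary digits of the observations and may use random bits. It runs in *polynomial time* if it stops after $n^{O(1)}$ steps. The output of a set-valued estimator must allow membership to be decided in $n^{O(1)}$ further steps, correctly outside a set of volume $1/n$. Nothing else is assumed about its representation.

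### 3.1. The lower bound

We make two assumptions. The first excludes degenerate parameter values.

**ASSUMPTION A.** In statements about excess mass, $1<\lambda<\min(M,1/v_r)$. In statements about minimum volume, $v_r<\gamma<\min(1,Mv_r)$.

The second is the randomized gap exponential time hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**ASSUMPTION H.** For some $\delta>0$, no randomized algorithm with running time $O(2^{\delta N})$ distinguishes, with error probability at most $1/3$, satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\delta N$ clauses.

**THEOREM 3.** *Let $d\ge3$, $0<\varrho\le r$, and let Assumption A hold.*

(a) *Suppose Assumption H holds. Let $\hat S_n$ be a polynomial time estimator whose values all lie in $\mathscr C(\varrho)$, or all lie in $\mathscr U(\varrho)$. Then, for $i=1,2$,*
$$\limsup_{n\to\infty}\ (\log n)^{3/(d-2)}\sup_{f\in\mathscr F}\mathbb E_fR_i(\hat S_n)>0.$$

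(b) *Suppose Assumption H holds. Let $\mathscr S$ contain $\mathscr K(r)$ and be contained in $\mathscr C(\varrho)$ or in $\mathscr U(\varrho)$. The same bound holds for the mean absolute error of every polynomial time estimator of $E_{\mathscr S}(\lambda)$ or of $V_{\mathscr S}(\gamma)$.*

(c) *Suppose only that $\mathrm{NP}\not\subset\mathrm{BPP}$. Then none of these maximal risks is $O(n^{-a})$ for any $a>0$.*

**REMARK 1.** The bound is stated with $\limsup$ because Assumption H asserts hardness only for infinitely many input lengths.

**REMARK 2.** Letting the radius shrink slowly does not restore a polynomial rate. In the proof of Theorem 1, the constants $K,T,K'$ are $O(1/\varrho)$, the constant $\eta$ is of order $\varrho^{2d-1}$, and the argument works for $\ell\le c\varrho$. Hence (c) remains true for estimates with radius $\varrho_n=n^{-o(1)}$.

### 3.2. The upper bound

Apply Theorem 2 with $\mu=F_n$. Let $\hat S_n^{(1)}$ maximize $F_n(S^\square)-\lambda\operatorname{Leb}(S^\square)$ over the list. Let $\hat S_n^{(2)}$ minimize $\operatorname{Leb}(S^\square)$ over the members with $F_n(S^\square)\ge\gamma-\delta_n$, and take the empty set if there are none. The values of $k$ and $\delta_n$ are given in the proof.

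**THEOREM 4.** *Let $0<\varrho<r$. The estimators $\hat S^{(1)}_n$ and $\hat S^{(2)}_n$ take values in $\mathscr G(\varrho)$.*

(a) *If $d\ge3$, they can be computed in time $n(\log n)^{O(1)}$, and*
$$\sup_{f\in\mathscr F}\mathbb E_fR_i(\hat S^{(i)}_n)\le C(\log n)^{-3/(d-2)},\qquad i=1,2.$$

(b) *If $d=2$, they can be computed in polynomial time, and their maximal risks are at most $Cn^{-1/2}$ and $C(\log n/n)^{1/2}$, respectively.*

**REMARK 3.** Theorem 4 uses neither assumption. Under both assumptions, Theorems 3 and 4 determine the polynomial time rate for $d\ge3$ and every $\varrho<r$. The rate is the same whether $\varrho$ is close to $r$ or much smaller.

**REMARK 4.** For $\varrho=r$, and for the numerical problems in Theorem 3(b), we prove only the lower bound. The optimal exponent may be smaller in those cases.

## 4. Relation to other work and consequences

If no shape is required of the estimate, partition-based methods achieve polynomial regret efficiently; see Scott and Nowak (2006). If the density satisfies Walther's smoothness assumptions, his estimator is fast and accurate. Theorem 3 is consistent with both facts. It concerns the combination that the excess mass approach offers, namely a guaranteed shape together with a guarantee for every bounded density.

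Statistical lower bounds under computational constraints are mostly known in problems whose dimension grows. Berthet and Rigollet (2013) start from an average-case conjecture, and Zhang, Wainwright and Jordan (2014) from a worst-case one. Gao, Shan, Srinivas and Vijayaraghavan (2025) study minimum volume balls in high dimension. Transferring worst-case hardness to procedures with a prescribed form of output goes back to Pitt and Valiant (1988).

The closest result in fixed dimension is that of Abam, Lavasani and Pankratov (2022), who show that finding a convex polytope of maximum weight for signed point masses in $\mathbf R^3$ is NP-hard. Theorem 1 applies to bounded densities, survives any fixed relaxation of the curvature bound, and gives the sharp dependence on accuracy. It combines a new geometric construction with known layout arguments. Deriving the optimality of approximation schemes from a gap problem and crossing gadgets is an idea of Marx (2007); see Marx and Sidiropoulos (2014) for grids of higher dimension. The dynamic program in Theorem 2 follows the pattern of Arora (1998) and Mitchell (1999), with spline coefficients taking the place of the crossings of a tour.

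We mention two consequences, both for $d\ge3$ and under the assumptions of Theorem 3(c). First, the empirical excess mass over convex sets cannot in general be computed to within $n^{-a}$ in polynomial time, since it estimates its population value at a polynomial rate. Hartigan's planar algorithm therefore has no efficient analogue in space, even an approximate one of this accuracy. Second, suppose a smooth or convex credible region of nearly minimal volume is to be built from posterior draws. For general bounded posteriors on $I$, no efficient method converts the number of draws into a polynomial rate of accuracy. The fast rates of granulometric smoothing thus depend on assumptions about the density in an essential way.

## 5. Proofs

We begin with the lower bound. Put $m=d-1\ge2$. A *layout* of a graph in the grid $\{1,\dots,L\}^m$ assigns disjoint connected sets of sites $Z_v$ to the vertices $v$, and to each edge $vv'$ a grid edge joining $Z_v$ to $Z_{v'}$.

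**LEMMA 1.** *Given $G$ as in Theorem 1, one can compute in polynomial time a graph $G'$, the difference $\alpha(G')-\alpha(G)$, and a layout of $G'$ with $L=\lceil C_\Delta N^{1/(m-1)}\rceil$.*

PROOF. Choose a multiple $L_0=O(N^{1/(m-1)})$ of $2\Delta$ with $L_0^{m-1}\ge\Delta N$. Give each vertex $\Delta$ consecutive positions on a line of $\{1,\dots,L_0\}^{m-1}$ and place its half-edges there. Choose a permutation of the positions that makes the two halves of every edge adjacent.

By König's edge-coloring theorem, a permutation of a rectangular array is a product of three permutations acting within rows, columns and rows. By induction, our permutation is a product of $2m-3$ permutations, each acting within the lines parallel to one axis [Baumslag and Annexstein (1991)]. Odd–even transposition sorting writes each factor as $L_0$ rounds of disjoint adjacent transpositions [Knuth (1973)].

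Use the last coordinate to count the rounds. This draws $G$ in a box of side $O(L_0)$, with every crossing in its own unit square of a coordinate plane. Subdivide edges an even number of times, so that each edge has at most one crossing and crossing edges have no common endpoint. Each pair of new vertices raises $\alpha$ by one.

Garey, Johnson and Stockmeyer (1976) give a fixed planar graph with four outlets whose substitution for a crossing raises the minimum size of a vertex cover, and hence also $\alpha$, by a known constant. Substitute it for every crossing. After the grid is refined by a constant factor, each copy can be laid out in its square. ∎

PROOF OF THEOREM 1. We first treat $\mathscr S=\mathscr C(\varrho)$.

*The density.* Take the layout of Lemma 1 and mark one site in each $Z_v$. Call a grid edge a *wire* if both ends lie in the same $Z_v$, and a *conflict* if it represents an edge of $G'$. The *core* of a site $z$ is $z+[-\frac14,\frac14]^m$. The *bridge* of a wire or conflict $\{z,z+e_i\}$ is the core of $z$ translated by $e_i/2$.

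Fix an even piecewise polynomial $C^2$ function $\varphi:\mathbf R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac34,\frac34)$, and satisfies
$$\varphi(s)+\varphi(1-s)=1,\qquad |2\varphi(s)-1|\ge|s-\tfrac12|\qquad(0\le s\le1).$$
For $\xi\in\Omega=[-1,L+2]^m$ define the set of preferred heights
$$\Gamma(\xi)=\begin{cases}\{-1,1\}&\text{on cores and on bridges of wires},\\ \{-1,\ \pm(2\varphi(\xi_i-z_i)-1)\}&\text{on the bridge of a conflict }\{z,z+e_i\},\\ [-1,1]&\text{elsewhere}.\end{cases}$$
On $\Omega\times(-T,T)$ put
$$w(\xi,t)=-\partial_t\operatorname{dist}(t,\Gamma(\xi))+\eta\,\mathbf 1\{\xi\text{ is in a marked core},\ |t|<1\}.$$

Move the origin to the center of $I$, and set
$$h(x)=(4r^2-|x|^2)^{1/2},\qquad \ell=\frac r{10m(L+3)},\qquad Y(\xi,t)=\big(\ell\xi,\ h(\ell\xi)+\theta\ell^2t\big).$$
The constants $\theta$, $T$ and $\eta\le1$ will be fixed in this order, independently of $G$, and $N$ is then taken large. The map $Y$ has Jacobian $\theta\ell^{m+2}$, and $|\nabla h|\le1/10$ on $\ell\Omega$.

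Let $B'\subset I$ be a ball concentric with and slightly larger than $2rB$, with $\lambda\operatorname{Leb}(B')<1$. Put $\kappa=\frac12\min(\lambda,M-\lambda)$. Define $f_G=\lambda+\kappa\,w\circ Y^{-1}$ on $Y(\Omega\times(-T,T))$, and $f_G=\lambda$ on the rest of $B'$. On $I\setminus B'$ let $f_G$ be the constant that gives total mass one. Since $\lambda>1$, this constant lies in $(0,\lambda)$ for large $N$. Thus $f_G\in\mathscr F$, and
$$H(S)\le H(S\cap I)\le\kappa\theta\ell^{m+2}\,W(S),\qquad W(S)=\int w\,\mathbf 1\{Y\in S\},\tag{2}$$
with equality if $S\subset B'$. We will show that the supremum of $W$ over $\mathscr C(\varrho)$ is
$$W^*=(T-1)\operatorname{Leb}(\Omega)+2^{1-m}\eta\,\alpha(G'),$$
and that it is attained by a member of $\mathscr K(r)$ in $B'$. This proves (1), because $\ell^{m+2}$ is of order $N^{-1-3/(m-1)}$.

*Attainment.* Take a maximum independent set of $G'$. Put $\sigma_z=1$ on the sites of its vertices and $\sigma_z=-1$ on all other sites. The function
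$$g_\sigma(\xi)=\sum_z\sigma_z\prod_{i=1}^m\varphi(\xi_i-z_i)$$
satisfies $g_\sigma(\xi)\in\Gamma(\xi)$ for all $\xi$. Let $S_\sigma$ be the ball $2rB$ with its upper boundary $h(x)$ replaced by $h(x)+\theta\ell^2g_\sigma(x/\ell)$. Integration in $t$ gives $W(S_\sigma)=W^*$.

The perturbation has $C^2$ norm at most $C\theta$. Fix $\theta$ so small that the principal curvatures lie in $[1/(4r),3/(4r)]$. Blaschke's rolling theorem says that a ball of radius $r$ rolls inside a $C^2$ convex body whose principal curvatures are at most $1/r$ [see Schneider (1993)]. Hence $S_\sigma\in\mathscr K(r)$.

Also $F(S_\sigma)=\lambda v_r+O(\ell^2)$. Adding a small multiple of a fixed bump function to the lower boundary preserves all these properties and moves $F(S_\sigma)$ over an interval of fixed length. We can therefore arrange that $F(S_\sigma)=\lambda v_r$.

*Local structure of an arbitrary set.* Let $S\in\mathscr C(\varrho)$ and $U=Y^{-1}(S^c)$. Suppose $(\xi_0,t_0)\in U$ and put $p=Y(\xi_0,t_0)$. An open ball of radius $\varrho$ in $S^c$ contains $p$, so it contains an open ball of radius $\varrho/2$ with $p$ on its boundary. Hence there is a unit vector $\nu=(\nu',\nu_d)$ such that $y\notin S$ whenever $\langle\nu,y-p\rangle>|y-p|^2/\varrho$. By Taylor's theorem, for $\xi_0+\zeta\in\Omega$,
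$$\langle b,\zeta\rangle+\nu_ds>K(|\zeta|^2+\ell^2s^2)\quad\Longrightarrow\quad(\xi_0+\zeta,t_0+s)\in U.\tag{3}$$
Here $b=(\nu'+\nu_d\nabla h(\ell\xi_0))/(\theta\ell)$, and $K\ge1$ depends only on $d,r,\varrho,\theta$.

Let $e(\xi)$ be the length of
$$\{-T<t<-1:(\xi,t)\in U\}\cup\{1<t<T:(\xi,t)\notin U\}.$$
Call a site $z$ *tame* if the integral of $e$ over $z+[-2,2]^m$ is less than $4\cdot8^m$, and *wild* otherwise. Write $Q_z=z+[-1,1]^m$. Let $\omega$ be the volume of a ball of radius $1/4$ in $\mathbf R^m$, and fix $T$ with
$$\omega\,(T/2-4K-1)\ge4\cdot8^m.\tag{4}$$

Let $z$ be tame, and let $(\xi_0,t_0)\in U$ with $\xi_0\in Q_z$ and $-T/2\le t_0<T$. There is a ball of radius $1/4$ on which $|\zeta|\le1$ and $\langle b,\zeta\rangle\ge|b|/4$. For these $\zeta$ and $|s|\le2T$, the right side of the inequality in (3) is at most $2K$. Consider the vertical columns over the corresponding points $\xi_0+\zeta$.

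- If $|b|>8(T+K)$, they lie in $U$ for all $|t|<T$. This contradicts tameness by (4). So $|b|\le8(T+K)$, which forces $|\nu_d|\ge1/2$ for small $\ell$.
- If $\nu_d\le-1/2$, they lie in $U$ for $-T<t<-T/2-4K$, again a contradiction. So $\nu_d\ge1/2$.
- If $t_0=-T/2$, they lie in $U$ for $-T/2+4K<t<T$, again a contradiction. So $U$ has no point at height $-T/2$ over $Q_z$.

Taking $\zeta=0$ in (3) now gives $(\xi_0,t)\in U$ for $t_0<t<T$. Define
$$g(\xi)=\inf\{t\in[-T/2,T):(\xi,t)\in U\},$$
with $g(\xi)=T$ if the set is empty. Over $Q_z$, and between the heights $-T/2$ and $T$, the set $Y^{-1}(S)$ is exactly the subgraph of $g$.

For small $\ell$, (3) also shows that the graph of
$$\xi_0+\zeta\longmapsto t_0+\big(3K|\zeta|^2-\langle b,\zeta\rangle\big)/\nu_d$$
over $Q_z$ lies in $U$. This graph is connected, so it stays above height $-T/2$. Thus $g$ is the infimum on $Q_z$ of these functions and the constant $T$. It follows that $g$ is $K'$-Lipschitz on $Q_z$, with $K'=C(T+K)$, and that
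$$g(\xi+\zeta)+g(\xi-\zeta)-2g(\xi)\le12K|\zeta|^2\qquad(\xi\pm\zeta\in Q_z).\tag{5}$$

*Accounting.* Let
$$P(\xi)=-\int_{-T}^T\partial_t\operatorname{dist}(t,\Gamma(\xi))\,\mathbf 1\{(\xi,t)\notin U\}\,dt-(T-1).$$
Always $P\le2-e$. Where $\Gamma=[-1,1]$ we have $P=-e$. On the cube of a tame site, the subgraph description gives both $P\le-e$ and $P\le-\operatorname{dist}(g,\Gamma)$.

Let $\Omega'$ be the union of the cubes $Q_z$ of the wild sites, and put
$$q=2\cdot\mathbf 1_{\Omega'}-P,\qquad\bar q=\int_\Omega q.$$
Then $q\ge e\ge0$ everywhere, and $q\ge\operatorname{dist}(g,\Gamma)$ on tame cubes. The cubes $z+[-2,2]^m$ overlap at most $4^m$ times almost everywhere, so there are at most $2^{-m}\bar q/4$ wild sites. Therefore
$$\int_\Omega P=2\operatorname{Leb}(\Omega')-\bar q\le-\bar q/2.\tag{6}$$

Put $a=1/(24K)$. Call a tame site *sound* if $\operatorname{dist}(g,\Gamma)\le a/4$ on its core and on the adjoining bridges. This distance is Lipschitz on each of these boxes. Hence $\int_{Q_z}q\ge c$ at a tame site that is not sound. Altogether, at most $C_1\bar q$ sites fail to be sound.

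On the core of a sound site, $g$ has a constant sign. By continuity, sound sites joined by a wire have the same sign.

Sound sites joined by a conflict cannot both be positive. To see this, parametrize the segment between them by the signed distance $s$ from its midpoint. For $|s|\ge a$, every element of $\Gamma$ has absolute value at least $a$, so $g$ does not vanish there. Two positive signs would give $g(\pm a)\ge3a/4$. At the midpoint $\Gamma=\{-1,0\}$, so $g(0)\le a/4$. Then (5) gives $a\le12Ka^2=a/2$, which is impossible.

Consequently, the vertices of $G'$ whose sites are all sound and positive form an independent set. Consider the second term of $w$. Each vertex contributes at most $2^{1-m}\eta$ to its integral. A vertex whose sites are all sound and negative contributes at most $\eta$ times the integral of $q$ over its marked core. Every remaining vertex has a site that is not sound. By (6),
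$$W(S)\le W^*-\bar q/2+\eta(C_1+1)\bar q.$$
Any $\eta\le1/(2C_1+2)$ gives $W(S)\le W^*$.

*Unions of balls.* For $\mathscr S=\mathscr U(\varrho)$, replace $t$ by $-t$ in the formula for $Y$, and replace $\kappa$ by $-\kappa$ in the formula for $f_G$. Then (2) holds with $W(S^c)-\int w$ in place of $W(S)$. Replacing the closed balls that form $S$ by open balls removes a set with no density points, and hence a null set. We may therefore assume $S^c\in\mathscr C(\varrho)$, and the preceding argument, with the sign of $\nu_d$ reversed in (3), gives $W(S^c)\le W^*$. Equality holds for the body with upper boundary $h(x)-\theta\ell^2g_\sigma(x/\ell)$, whose mass is adjusted as before. ∎

We turn to the algorithm. It rests on a description of the rolling condition by local conditions on a function. Part (b) below is essentially Theorem 2 of Walther (1997), and part (a) is a converse. Fix a rational $\varepsilon_0>0$ with $r(1-\varepsilon_0)/(1+\varepsilon_0)\ge\varrho$.

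**LEMMA 2.** (a) *Let $S\in\mathscr G(r)$, and let $d_S$ be the signed distance to $\partial S$, positive in $S$. Put $\vartheta(t)=t-t|t|/(2r)$ for $|t|\le r$, and $\vartheta(t)=\pm r/2$ for $\pm t>r$. Then $u=r/2+\vartheta(d_S)$ has compact support and a $(1/r)$-Lipschitz gradient, and*
$$|\nabla u|=(1-|d_S|/r)_+,\qquad|u-r/2|\ge\tfrac12\min(|d_S|,r).$$

(b) *Let $\tilde u$ be a compactly supported $C^2$ function with*
$$\|D^2\tilde u\|\le(1+\varepsilon_0)/r,\qquad|\nabla\tilde u|\ge1-\varepsilon_0\ \text{ on }\{\tilde u=r/2\}.\tag{7}$$
*Then $\{\tilde u\ge r/2\}\in\mathscr G(\varrho)$.*

PROOF. (a) Suppose $|d_S(x)|\le r$. Then $x$ lies on the segment joining the centers $c_1,c_2$ of the inner and outer balls at a nearest boundary point. Since $d_S$ is 1-Lipschitz and $\vartheta$ is nondecreasing,
$$\vartheta(r-|y-c_1|)\le\vartheta(d_S(y))\le\vartheta(|y-c_2|-r),$$
with equality at $y=x$. Differentiation shows that both bounds have $(1/r)$-Lipschitz gradients. If $|d_S(x)|>r$, use one such bound centered at $x$ and one constant bound. In every case $u$ is differentiable at $x$, with Taylor remainder at most $|y-x|^2/(2r)$ in absolute value. This implies the Lipschitz bound. The other assertions follow from the definition.

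(b) If $\tilde u(x)=r/2$, Taylor's theorem shows that $\tilde u(x+y)-r/2$ has the sign of $\langle\nabla\tilde u(x),y\rangle$ whenever
$$|\langle\nabla\tilde u(x),y\rangle|>|\nabla\tilde u(x)|\,|y|^2/(2\varrho).$$
This region consists of the two required balls. ∎

Let $A_S$ be the surface measure on $\partial S$, where $S\in\mathscr G_0(r)$. We use three standard consequences of the rolling condition.

- Every ball of radius $t$ has $A_S$-measure at most $Ct^{d-1}$.
- A ball of radius $t\le r$ centered on $\partial S$ has measure at least $ct^{d-1}$.
- For $t\le r/2$, the points within $t$ of $\partial S$ whose nearest boundary point lies in a set $O$ have volume at most $CtA_S(O)$.

A *box* is an axis-parallel box in $Q_0$ with vertices in $2^{-J}\mathbf Z^d$. It is a *leaf* if all its sides are at most $4\cdot2^{-J}$. A *dissection* divides $Q_0$ recursively into two boxes until only leaves remain. The common face $\Pi$ in such a division is a *cut*, and $b_\Pi$ denotes the longest side of the box that it divides.

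**LEMMA 3.** *For every $S\in\mathscr G_0(r)$ there is a dissection with $\sum_\Pi b_\Pi^{d+1}\le C$ in which each cut satisfies*
$$A_S(\Pi\oplus tB)\le Ct\max(b_\Pi,t)^{d-2}\qquad(t\ge2^{-J}).\tag{8}$$

PROOF. Let $Q$ be a box that is not a leaf, with longest side $b$. Restrict $A_S$ to $Q\oplus bB$ and project it on the direction of that side. The resulting measure has mass at most $Cb^{d-1}$. By the weak-type maximal inequality, some point in the middle third of the side has the property that its $t$-neighborhood has measure at most $Cb^{d-2}t$ for all $t$. Cut at a grid point of the middle third within $2^{-J}$ of this point. This gives (8) for $2^{-J}\le t\le b$. For $t>b$, (8) follows from the bound for balls.

By induction, all the boxes have aspect ratio at most 3. Those at depth $i$ have disjoint interiors and longest side at most $C(2/3)^{i/d}$. Their contribution to $\sum b_\Pi^{d+1}$ is therefore at most $C(2/3)^{i/d}$. ∎

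For $j_0\le j\le J$ and $z\in\mathbf Z^d$ put $Q_{jz}=2^{-j}(z+[-2,2]^d)$. If $j>j_0$, the *parent* of the index $(j,z)$ is $(j-1,\lfloor z/2\rfloor)$; its cube contains $Q_{jz}$.

A *dictionary* $\Psi$ is a finite set of $C^2$ piecewise polynomials supported in $[-2,2]^d$, with integer knots and rational coefficients, that contains zero. An *expansion* is a sum
$$\tilde u(x)=\sum_{j,z}4^{-j}\psi_{jz}(2^jx-z),\qquad\psi_{jz}\in\Psi,$$
in which $\psi_{jz}=0$ unless $Q_{jz}$ lies in the interior of $Q_0$. Its *trace* on a box $Q$ is the family of those $\psi_{jz}$ for which $Q_{jz}$ meets $\partial Q$. The *size* of the trace is the number of indices that are nonzero in it or are ancestors of such indices.

**LEMMA 4.** *There are $j_0$ and $\Psi$, depending only on $d,r,\varrho$, such that the following holds for all large $k$. For every $S\in\mathscr G_0(r)$, some expansion $\tilde u$ satisfies (7) and*
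$$\operatorname{Leb}(S\triangle\{\tilde u\ge r/2\})\le Ck^{-3},$$
*and its traces on all boxes of some dissection have size at most $s=C(k^{d-2}+\log k)$.*

PROOF. Take $u$ from Lemma 2 and the dissection from Lemma 3. We choose large integers $\Lambda$, $p$ and $j_0$, in this order.

*Approximation at one scale.* Let $\beta_{jz}$ be the tensor product cubic B-spline supported on $Q_{jz}$. We use the following standard facts [de Boor (1978)]. The $\beta_{jz}$ form a partition of unity for each $j$, and their spans increase with $j$. The coefficients of a spline are bounded by a constant times its supremum norm. Using the values of a quadratic polynomial at $2^{-j}z$ as coefficients reproduces the polynomial up to an additive constant, which vanishes for affine polynomials.

Let $\bar u_j$ be the convolution of $u$ with a smooth symmetric kernel of radius $\Lambda2^{-j}$. Then $\|D^2\bar u_j\|\le1/r$ and $\|D^3\bar u_j\|\le C2^j/\Lambda$. Starting from $u_{j_0-1}=0$, define
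$$u_j=u_{j-1}+\sum_zc_{jz}\beta_{jz},\qquad c_{jz}\in4^{-j}\Lambda^{-1}\mathbf Z,$$
with $c_{jz}$ chosen so that the coefficient of $u_j$ at $(j,z)$ is as close as possible to $\bar u_j(2^{-j}z)$. Subtracting a Taylor polynomial gives $\|D^2u_j\|\le1/r+C/\Lambda$. Fix $\Lambda$ so large that
$$\|D^2u_j\|\le\frac{1+\varepsilon_0/2}r,\qquad|u_j-u|\le C4^{-j},\qquad|\nabla u_j-\nabla u|\le C2^{-j}.\tag{9}$$
The constants here do not depend on $p$ or $j_0$. By (9), the numbers $4^jc_{jz}$ range over a fixed finite set.

*Varying the scale.* Put $t_j=4\sqrt d\,2^{p-j}$. For each cut let $j_\Pi$ be the least $j\ge j_0$ with $2^jb_\Pi\ge k$. For large $k$ we have $k\le2^{j_\Pi}b_\Pi\le2k$.

Set $O_{j_0}=\mathbf R^d$ and $\chi_{j_0}=1$. For $j_0<j\le J$ let $O_j$ consist of the points $x$ with
$$|d_S(x)|\le4t_j,\qquad\operatorname{dist}(x,\Pi)\ge4t_{j_\Pi}-4t_j\quad\text{whenever }j_\Pi<j.$$
Let $\chi_j$ be the sum of the B-splines of level $j-p$ whose supports meet $O_j$. Then $\chi_j=1$ near $O_j$, and
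$$\operatorname{supp}\chi_j\subset O_j\oplus t_jB\subset O_{j-1}.\tag{10}$$
Define
$$\tilde u=\sum_{j=j_0}^J\chi_j(u_j-u_{j-1})=\sum_{j,z}c_{jz}\chi_j\beta_{jz}.$$
After rescaling, the restriction of $\chi_j$ to $Q_{jz}$ has finitely many possible forms. Thus $\tilde u$ is an expansion in a fixed dictionary. Its nonzero terms lie inside $Q_0$ when $j_0$ is large.

Let $j=j(x)$ be the largest index with $x\in O_j$. By (10), near $x$ we have
$$\tilde u=(1-\chi_{j+1})u_j+\chi_{j+1}u_{j+1},$$
where $\chi_{J+1}=0$. By (9), the terms involving derivatives of $\chi_{j+1}$ contribute at most $C2^{-p}$ to the Hessian. A large $p$ therefore gives the first condition in (7). Moreover,
$$|\tilde u-u|(x)\le C4^{-j(x)},\qquad|\nabla\tilde u-\nabla u|(x)\le C2^{-j(x)}.\tag{11}$$
Together with Lemma 2(a), this gives the second condition for large $j_0$.

*The error.* Let $x\in S\triangle\{\tilde u\ge r/2\}$ and $j=j(x)$. By (11) and Lemma 2(a),
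$$|d_S(x)|\le C4^{-j}\le t_{j+1}.$$
The points with $j=J$ thus have volume at most $Ck^{-3}$. If $j<J$, then $x\notin O_{j+1}$, so some cut has $j_\Pi\le j$ and $\operatorname{dist}(x,\Pi)<4t_{j_\Pi}$. By (8), the points associated with this cut have volume at most
$$C4^{-j_\Pi}A_S(\Pi\oplus5t_{j_\Pi}B)\le Ck^{-3}b_\Pi^{d+1}.$$
Lemma 3 bounds the sum over all cuts by $Ck^{-3}$.

*The traces.* Call $(j,z)$ active if $Q_{jz}$ meets $\operatorname{supp}\chi_j$. All nonzero indices are active, and by (10) so are their ancestors. Fix a cut $\Pi$ and count the active cubes that meet it.

There are boundedly many at level $j_0$. There are none at a level $j>j_\Pi$, because $\operatorname{supp}\chi_j$ is then at distance at least $3t_j$ from $\Pi$. At any other level, each such cube lies within $5t_j$ of a point of $\partial S$. The balls of radius $t_j$ about these points have bounded overlap, lie in $\Pi\oplus7t_jB$, and have surface measure at least $ct_j^{d-1}$. By (8), their number is at most $C\max(2^jb_\Pi,1)^{d-2}$.

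Summing over $j\le\min(j_\Pi,J)$ gives $C(k^{d-2}+\log k)$. The boundary of a box of the dissection is covered by $\partial Q_0$ and at most $2d$ cuts. This proves the bound on the traces. ∎

PROOF OF THEOREM 2. The relevant indices form a forest with boundedly many roots and $2^d$ children per node. It has at most $C^s$ subsets of size at most $s$ that are closed under taking parents. Hence each box has at most $C^s$ traces of size at most $s$, and these can be enumerated. The number of boxes and the number of pixels are polynomial in $k$.

We build a table indexed by a box $Q$, a trace of size at most $s$ on $Q$, and an integer $i$. Consider all dissections of $Q$ and all ways of extending the trace to the indices whose cubes lie in the interior of $Q$. Require that

- all traces in the dissection have size at most $s$;
- (7) holds on $Q$;
- exactly $i$ pixels of $Q$ have centers in $\{\tilde u\ge r/2\}$.

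The entry is the largest possible $\mu$-mass of these pixels, or $-\infty$ if the requirements cannot be met.

No cube $Q_{jz}$ lies in the interior of a leaf, so on a leaf the trace determines $\tilde u$. There it has boundedly many polynomial pieces, of bounded degree and with coefficients of $O(\log k)$ bits. Condition (7) is a fixed first-order formula in these coefficients and the corners of the leaf. By quantifier elimination it can be checked with a bounded number of arithmetic operations. The entry is then found by inspecting the pixels.

For a larger box, maximize the sum of two entries over all divisions $Q=Q_1\cup Q_2$, all decompositions $i=i_1+i_2$, and all pairs of traces that agree with each other and with the given trace. This recursion is correct for two reasons. A cube that meets both $Q_1$ and $Q_2$ meets their common face, so its index occurs in both traces. A cube that meets $\partial Q$ occurs in at least one of them.

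The table takes $k^{O(1)}C^s$ operations. For each attainable $i$ on $Q_0$, recover an optimal expansion and put $\{\tilde u\ge r/2\}$ in the list. These sets belong to $\mathscr G(\varrho)$ by Lemma 2(b). Given $S$, let $\tilde S$ be the set from Lemma 4, and let $S'$ be the member of the list with the same number of pixels. ∎

PROOF OF THEOREM 3. The linear-size gap-preserving reductions of Papadimitriou and Yannakakis (1991) turn Assumption H into the following statement. For some $\Delta$ and $\delta>0$, no randomized algorithm with running time $O(2^{\delta N})$ distinguishes
$$\alpha(G)\ge\alpha_0\qquad\text{from}\qquad\alpha(G)\le\alpha_0-\delta N,\tag{12}$$
given $\alpha_0$ and a graph with $N$ vertices and degrees at most $\Delta$. By the PCP theorem [Arora et al. (1998)], problem (12) is also NP-hard for suitable $\Delta$ and $\delta$.

Construct $f_G$ and write $E$ for the common value in (1). The two cases of (12) differ in $E$ by at least $c\varepsilon_N$, where $\varepsilon_N=N^{-3/(d-2)}$.

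The density is constant on explicitly given semialgebraic pieces. Rejection sampling therefore simulates any polynomial number of digits of $n$ observations in time polynomial in $n$ and $N$, with negligible error in total variation. Take $n=\lceil2^{\delta'N}\rceil$. If $\delta'$ is small enough, the simulation, the estimator and polynomially many membership tests together take time $O(2^{\delta N})$.

Suppose the $\limsup$ in (a) is zero for $i=1$. By (1) and Markov's inequality,
$$0\le E-H(\hat S_n\cap I)\le R_1(\hat S_n)=o_P(\varepsilon_N),$$
uniformly in $G$. Monte Carlo integration with $N^{O(1)}$ points evaluates $H(\hat S_n\cap I)$ to within $o_P(\varepsilon_N)$. This decides (12), a contradiction. An estimator of $E_{\mathscr S}(\lambda)=E$ with error $o_P(\varepsilon_N)$ decides (12) directly.

For minimum volume, apply Theorem 1 with $\lambda=\gamma/v_r$. This is a computable number, and it lies in the required range by Assumption A. Every $S\in\mathscr S$ with $F(S)\ge\gamma$ has $\lambda\operatorname{Leb}(S)\ge\gamma-E$, and the last assertion of Theorem 1 gives equality for a member of $\mathscr K(r)$. Hence
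$$V_{\mathscr S}(\gamma)=V_{\mathscr G_0(r)}(\gamma)=(\gamma-E)/\lambda,\qquad E-H(S)\le\lambda R_2(S).$$
The remaining assertions of (a) and (b) follow from those already proved.

Finally, if one of the risks is $O(n^{-a})$, let $n$ be a sufficiently high power of $N$. The same reduction then solves (12) in randomized polynomial time, which proves (c). ∎

PROOF OF THEOREM 4. Let $Z_n$ be the supremum of $|F_n(S)-F(S)|$ over the members of $\mathscr G(\varrho/2)$ contained in $Q_0\oplus B$. By equation (8) of Walther (1997), this class is covered by $\exp(C\varepsilon^{-(d-1)/2})$ brackets of volume $\varepsilon$. For $d=2$ the bracketing entropy integral converges. For any $d$, a union bound over the brackets gives
$$\mathbb EZ_n\le C\varepsilon+C\big(\varepsilon^{-(d-1)/2}/n\big)^{1/2}.$$
Therefore, uniformly over $\mathscr F$,
$$\mathbb EZ_n\le\begin{cases}Cn^{-1/2},&d=2,\\ Cn^{-2/(d+3)},&d\ge3;\end{cases}\tag{13}$$
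see van der Vaart and Wellner (1996), Section 2.14. By the bounded differences inequality, $Z_n\le\mathbb EZ_n+(\log n/n)^{1/2}$ except on an event of probability at most $n^{-2}$.

Let $S\in\mathscr G(\varrho)$ with $S\subset Q_0$. Then $S^\square$ lies between the inner and outer parallel sets of $S$ at distance $\sqrt d\,4^{-J}$, and both belong to $\mathscr G(\varrho/2)$. Hence
$$|F_n(S^\square)-F(S)|\le Z_n+Ck^{-3},\qquad|\operatorname{Leb}(S^\square)-\operatorname{Leb}(S)|\le Ck^{-3}.\tag{14}$$
Theorem 2 and (14) give
$$R_1(\hat S^{(1)}_n)\le2Z_n+Ck^{-3}.$$

Suppose next that $\delta_n\ge Z_n+Ck^{-3}$. For every $S\in\mathscr G_0(r)$ with $F(S)\ge\gamma$, the corresponding set $S'$ of Theorem 2 then satisfies $F_n(S'^\square)\ge\gamma-\delta_n$. It follows that $R_2(\hat S^{(2)}_n)\le C\delta_n$. In any case $R_2(\hat S^{(2)}_n)\le1+5^d$.

For $d=2$, take $k=\lceil n^{1/6}\rceil$ and $\delta_n=C(\log n/n)^{1/2}$. The running time in Theorem 2 is then polynomial in $n$, and (b) follows.

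For $d\ge3$, take $k=\lfloor(c\log n)^{1/(d-2)}\rfloor$ and $\delta_n=Ck^{-3}$. If $c$ is small, the table takes at most $n$ operations. Counting the observations in the pixels takes $n(\log n)^{O(1)}$ steps. The term $k^{-3}$ dominates the sampling error, and (a) follows. ∎
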